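# Refuting Unions of Tree Patterns with Few Examples Using Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishizaka, Arimura and Shinohara find two tree patterns consistent with given examples by querying an oracle that is promised to follow a smallest consistent hypothesis. We drop the promise and ask how many examples it takes to prove that the oracle follows no set of at most $k$ tree patterns. Over an alphabet of more than $k$ symbols, we show that $(k+1)(k+2)/2$ examples always suffice, whatever the language of the oracle and however large the trees. The number is optimal if some symbol has arity at least two. For two patterns it is six. First, we give an algorithm that makes membership queries to an arbitrary oracle and, in polynomial time for fixed $k$, returns either a consistent set of at most $k$ patterns or such a refutation. Next, we derive a min–max theorem. The least number of tree pattern languages whose union is a given set of trees equals the largest number of its members no two of which share a tree pattern language inside the set, provided that the latter number is less than the size of the alphabet.

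## 1 Introduction

A refutation of a hypothesis space is a finite set of positive and negative examples with which no hypothesis in the space is consistent. It is the evidence that a learner can show when it gives the space up. This paper studies refutations of $\mathcal{TP}^k$, the space of all sets of at most $k$ tree patterns. A tree pattern is a first order term, and a set of patterns stands for the set of their ground instances.

Ishizaka, Arimura and Shinohara [7] showed that consistency with $\mathcal{TP}^k$ is NP-complete for $k\ge2$, and solved the case $k=2$ in polynomial time with membership queries. Their oracle is *minimally consistent*: it answers according to a consistent hypothesis with the fewest patterns. They regard queries as experiments, express doubt about this assumption on the oracle, and point to inference with refutation [9] as a related subject. An experimenter cannot know in advance that nature obeys $k$ patterns. So suppose that the answers come from an arbitrary set of trees. *If this set is not a union of $k$ pattern languages, how many experiments must be exhibited to prove it, and can they be found efficiently?*

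The closest result is the algorithm of Arimura, Ishizaka and Shinohara [2], which learns $\mathcal{TP}^k$, under a condition on the alphabet, with $O(kn)$ equivalence queries and $O(k^2n\max\{k,n\})$ membership queries. Here $n$ is the size of the largest counterexample. The record of a failed run of a learning algorithm is a refutation, as in the general theory of certificates [6]. The bound obtained in this way grows with $n$.

Better bounds are known for some Boolean classes. For monotone formulas with $k$ clauses, Arias, Feigelson, Khardon and Servedio [1] build certificates from $k+1$ assignments and one further assignment for each pair of them. Čepek, Kučera and Savický [4] study the largest number of false points of a function no two of which falsify a common implicate. This number equals the CNF size for monotone functions, but Hellerstein and Kletenik [5] show that in general the ratio can be exponential in the number of variables. The analogous quantities for unions of convex sets are compared in [8].

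We borrow the shape of these certificates, but their construction does not carry over. A monotone clause is represented by a single assignment, while a pattern with repeated variables has no such representative. For example, let the alphabet consist of a ternary $f$ and constants $a,b$. The least generalization of $f(X,X,X)$ and $f(a,b,f(a,a,a))$ is $f(X,Y,Z)$. It becomes strictly more specific when $f(X,X,X)$ is replaced by any one of its ground instances.

We prove that, nevertheless, $k+1$ positive examples and one negative example for each pair of them always suffice when the alphabet has more than $k$ symbols. For $k=2$ this is the alphabet condition of [7]. Section 3 shows that the number of examples cannot be lowered. Section 4 gives the algorithm that finds a consistent hypothesis or such a refutation, and derives the min–max theorem from it.

## 2 Preliminaries

Fix a finite ranked alphabet $\Sigma$ that contains a constant $a$ and a symbol of positive arity. Put $q=|\Sigma|$, and fix $k$ with $1\le k<q$. Polynomials and $O$-constants may depend on $\Sigma$ and $k$.

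A *pattern* is a first order term over $\Sigma$, and a *tree* is a pattern without variables. The outermost symbol of a tree $t$ is $root(t)$. *Positions* are strings of positive integers, $\varepsilon$ is the position of the root, and $p|_\alpha$ is the subterm of $p$ at position $\alpha$. A constant has height $0$. For $g\in\Sigma$, the *basic tree* $\hat g$ is $g(a,\dots,a)$, which is $g$ itself if $g$ is a constant.

We write $p'\preceq p$ if $p'$ is an instance of $p$, and $p'\prec p$ if it is a proper instance. The set of ground instances of $p$ is $L(p)$, and $L(H)=\bigcup_{p\in H}L(p)$ for a set $H$ of patterns. Members of such a set are taken up to renaming of variables. The number of symbol occurrences in $p$, variables included, less the number of distinct variables is $size(p)$.

As in [7], a *refinement* of $p$ is obtained by identifying two variables of $p$, or by substituting $g(Y_1,\dots,Y_d)$ for one variable, where $g\in\Sigma$ has arity $d\geq 0$ and the $Y_i$ are new and distinct. Refinements are proper instances, and their set is $\rho(p)$. We use the following standard facts [12, 13, 10].

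**Proposition 1.**

1. *A nonempty finite set $S$ of trees has a least generalization $lg(S)$, computable in polynomial time. It is obtained by keeping the common top part of the trees and placing a variable at each topmost position where their symbols disagree. Two such positions receive the same variable exactly when every member of $S$ has equal subtrees at them.*
2. *If $p'\prec p$, then $size(p')>size(p)\ge 0$.*
3. *If $Q$ has a variable and $Q\not\preceq p$, then $L(Q)\cap L(p)\subseteq L(c)$ for some $c\in\rho(Q)$, which can be found in polynomial time.*

For the third item, a most general unifier of $Q$ and $p$ must bind a variable of $Q$ to a non-variable or identify two variables of $Q$. If there is no unifier, any $c$ will do.

The *segment* between trees $s$ and $t$ is $[s,t]=L(lg(s,t))$. A pattern language that contains $s$ and $t$ contains $[s,t]$.

When a pattern $Q$ with variables $X_1,\dots,X_n$ is fixed, we identify its instance $Q\{X_1/s_1,\dots,X_n/s_n\}$ with the tuple $(s_1,\dots,s_n)$ of *coordinates*. The least generalization of tuples is computed coordinatewise, with variables shared according to Proposition 1(1). Each refinement of $Q$ defines, within $L(Q)$, either a *root condition* $root(s_i)=g$ or an *equality condition* $s_i=s_j$.

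## 3 Refutation problem

A *target* is an arbitrary set $L_*$ of trees. Its members are *positive* and all other trees are *negative*. A *sample* of $L_*$ is a pair $\langle T,F\rangle$ of finite sets of positive and negative trees. A set $H$ of patterns is *consistent* with it if $T\subseteq L(H)$ and $F\cap L(H)=\emptyset$. The sample is a *refutation* of $\mathcal{TP}^k$ if no $H\in\mathcal{TP}^k$ is consistent with it.

Two positive trees $s,t$ are *separated* if $[s,t]$ contains a negative tree, which we call a *separator*. Separated trees are distinct, because $[s,s]=\{s\}$. A *separated set* is a set of pairwise separated positive trees. Whenever a procedure receives or returns one, a separator for each pair comes with it.

A separated set of $k+1$ trees, together with its separators, is a refutation of $\mathcal{TP}^k$. Indeed, one of $k$ patterns covering the set covers two of its members, and hence their separator. This refutation can be checked in polynomial time, and its number of trees is at most
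$$k+1+\binom{k+1}{2}=\binom{k+2}{2}.$$

Let $\omega(L_*)$ be the supremum of the cardinalities of separated sets. Let $\gamma(L_*)$ be the least cardinality, possibly infinite, of a set $H$ with $L(H)=L_*$. The argument above gives $\omega(L_*)\le\gamma(L_*)$.

We now establish three limits on what can be achieved. In the first two, $\Sigma$ has a symbol of arity at least two, so tuples of any length are available, and $b$ is a basic tree other than $a$. The first uses the colouring reduction of Pitt and Valiant [11] to show that a short refutation need not be present among the given examples. New examples are therefore necessary.

**Proposition 2.** *For every odd $n\ge3$ there is a refutation of $\mathcal{TP}^2$ with $2n$ trees, no proper part of which is a refutation.*

*Proof.* Let the positive $n$-tuple $s^i$ have $b$ at coordinate $i$, and let the negative tuple $u^i$ have $b$ at coordinates $i$ and $i+1$ modulo $n$. All other coordinates are $a$. For $|J|\ge2$, the pattern $lg(\{s^j\mid j\in J\})$ has distinct variables on $J$ and $a$ elsewhere. It covers $u^i$ exactly when $i,i+1\in J$. Thus a part of the sample has a consistent hypothesis exactly when the corresponding subgraph of the $n$-cycle is 2-colourable. $\square$

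**Theorem 3.** *If $\Sigma$ has a symbol of arity at least two, there is a target $L_*$ with $\gamma(L_*)>k$ for which every refutation of $\mathcal{TP}^k$ has at least $\binom{k+2}{2}$ trees.*

*Proof.* Index the coordinates by the subsets $e\subseteq\{0,\dots,k\}$ with one or two elements. Let $s^i_e$ be $b$ if $i\in e$ and $a$ otherwise, and put $L_*=\{s^0,\dots,s^k\}$. Coordinate $e$ of $lg(s^i,s^j)$ is $a$, $X$, $Y$ or $b$ according as $e\cap\{i,j\}$ is $\emptyset$, $\{i\}$, $\{j\}$ or $\{i,j\}$. These segments are infinite, so $L_*$ is a separated set and $\gamma(L_*)>k$.

Suppose that a tree lies in the segments of two different pairs $\{i,j\}$ and $e'$, where $j\notin e'$. Its coordinate $\{j\}$ is $a$, so $Y=a$. Its coordinate $\{i,j\}$ is $b$, so $i\in e'$. Its coordinate $e'$ is $b$, so $X=b$. Hence the tree is $s^i$. It follows that a negative tree separates at most one pair.

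A sample with fewer than $\binom{k+2}{2}$ trees therefore omits some $s^i$, or has no separator for some pair $s^i,s^j$. In the first case the other $k$ trees form a consistent hypothesis. In the second case $lg(s^i,s^j)$ and the other $k-1$ trees do. $\square$

The third limit is that $\omega=\gamma$ needs a condition on the alphabet.

**Proposition 4.** *Let $\Sigma$ contain a binary symbol $f$ and distinct constants $a,b$, and let $L_*=L(f(X,Y))-\{f(b,a)\}$. Then $\omega(L_*)\le2q-3$ and $\gamma(L_*)\ge2q-2$.*

*Proof.* Let $D=\{f(a,a),f(a,b),f(b,b)\}$. No two members of $D$ are separated, but $lg(D)=f(X,Y)$. Every other member of $L_*$ has an argument whose root is some $g\notin\{a,b\}$. These members are covered by $2(q-2)$ pattern languages inside $L_*$, so $\omega(L_*)\le2(q-2)+1$.

The $2(q-2)$ trees $f(\hat g,a)$ and $f(b,\hat g)$ with $g\notin\{a,b\}$ are separated from each other and from every member of $D$. In each case the least generalization is $f(X,a)$, $f(b,Y)$ or $f(X,Y)$. Each of these trees needs a pattern of its own, and $D$ needs two more. $\square$

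## 4 A polynomial time algorithm with an arbitrary oracle

In this section the input is a sample $\langle T,F\rangle$ of a target $L_*$, and a *membership query* asks whether a tree is in $L_*$. Nothing is assumed about $L_*$.

The algorithm builds separated sets recursively. Suppose that a pattern $Q$ has a negative instance. We show that separated sets of $m$ instances of $Q$, one outside each refinement of $Q$, yield a separated set of $m+1$ trees. We then show that the search for these smaller sets either succeeds or solves the problem directly.

### 4.1 Queries and test sets

**Lemma 5.** *Let $C$ be a set of $r<q$ refinements of a pattern $Q$, and let $u\in L(Q)$. One can find in polynomial time a list $w^1,\dots,w^{q-r}$ of trees in $L(Q)-L(C)$ such that*

1. *each $w^d$ results from $u$ by replacing at most $r$ coordinates with basic trees, and*
2. *$u\in[w^d,w^{d'}]$ whenever $d\ne d'$.*

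*Proof.* The *pivot* of a condition in $C$ is the largest coordinate that it mentions. Every $w^d$ agrees with $u$ outside the pivots. We define $w^1,w^2,\dots$ in turn, filling in the pivots of each in increasing order. At pivot $i$ of $w^d$ we exclude the following symbols:

- the roots of $w^{d'}_i$ for $d'<d$;
- for a condition with pivot $i$, the symbol $g$ if it is $root(s_i)=g$, and the root of $w^d_j$ if it is $s_j=s_i$ with $j<i$;
- for a condition with pivot $j<i$, the root of $w^d_j$.

At most $(q-r-1)+r<q$ symbols are excluded. Let $w^d_i$ be the basic tree of a remaining symbol.

By the second rule, $w^d\notin L(C)$. By the first, $lg(w^d,w^{d'})$ has a variable at every pivot, and by the third these variables are distinct. Elsewhere it agrees with $u$, so it covers $u$. $\square$

The *test set* $G(P)$ of a pattern $P$ consists of the instances of $P$ in which every variable is replaced by a basic tree, and all but at most $k$ variables are replaced by $a$. It can be listed in polynomial time. Each of its trees is at most a constant factor longer than $P$. For a set $\mathcal P$ of patterns, put $G(\mathcal P)=\bigcup_{P\in\mathcal P}G(P)$.

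The next lemma is a finite form of the compactness of tree pattern languages [3]. The use of such finite sets in place of subset queries comes from [7, 2].

**Lemma 6.** *If $|H|\le k$ and $G(P)\subseteq L(H)$, then $P\preceq p$ for some $p\in H$.*

*Proof.* This is clear if $P$ is a tree. Otherwise, suppose that the conclusion fails. By Proposition 1(3), $L(P)\cap L(H)$ is covered by at most $k$ refinements of $P$. Lemma 5 with $u=(a,\dots,a)$ gives a member of $G(P)$ outside them, a contradiction. $\square$

A pattern $P$ is *accepted* if $G(P)\subseteq L_*$ and $L(P)\cap F=\emptyset$, and *rejected* otherwise. Membership queries decide this in polynomial time, and a rejection supplies a negative instance of $P$. A positive tree is accepted. An accepted pattern may still have negative instances, and we never assume otherwise.

### 4.2 Enlarging a separated set

**Lemma 7.** *Let $E$ be a set of patterns, and let $m\ge1$ satisfy $|E|+m\le k$. Suppose that we are given a pattern $Q$ with at least one variable, a negative tree $u\in L(Q)$, and, for every $c\in\rho(Q)$, a separated set $K_c$ of $m$ trees in $L(Q)-L(E\cup\{c\})$. Then a separated set of $m+1$ trees in $L(Q)-L(E)$ can be found in polynomial time with membership queries.*

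*Proof.* We write instances of $Q$ as $n$-tuples. Let $E=\{p_1,\dots,p_r\}$, and note that $r+1<q$. Since the sets $K_c$ are nonempty, $Q$ is not an instance of any $p_j$. Choose $c_j\in\rho(Q)$ with $L(Q)\cap L(p_j)\subseteq L(c_j)$, and put
$$C=\{c_1,\dots,c_r\},\qquad U=L(Q)-L(C)\subseteq L(Q)-L(E).$$

Lemma 5 gives a list of at least $m+1$ trees in $U$, any two of which have $u$ in their segment. If they are all positive, we are done. Otherwise, fix a negative tree $w\in U$.

We keep a positive *current tree* $s\in L(Q)-L(E)$, initially any member of any $K_c$. A *move* selects a refinement $c$ and, for every $t\in K_c$, a *candidate* in $[s,t]-L(E)$. The candidates are queried. If they are all negative, then $K_c\cup\{s\}$ is the required separated set and we stop. Otherwise, a positive candidate becomes the current tree.

We describe polynomially many moves that lead to $s=w$ unless one of them stops. Since $w$ is negative, one of them must stop.

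**Stage 1: entering $U$.** Let $E_j=\{c_1,\dots,c_j,p_{j+1},\dots,p_r\}$, so that $L(Q)\cap L(E)\subseteq L(E_j)$. Suppose that $s\notin L(E_{j-1})$, and select $c_j$. For $t\in K_{c_j}$, the pattern $lg(s,t)$ is not an instance of $c_j$, because of $t$. It is not an instance of any other member of $E_j$, because of $s$. By Lemma 6 we can take a candidate in $G(lg(s,t))-L(E_j)$. After $r$ moves we have $s\in U$. All later candidates will lie in $U$.

**Lines and fresh trees.** The remaining stages need some notation. Let $\Pi$ be the set of all positions of all subtrees of members of the sets $K_c$, each position being read from the root of its subtree. This set has polynomial size and is closed under prefixes and suffixes.

Let $t\in K_c$, let $Z$ be a variable of $lg(s,t)$, and let $z$ be its value in $s$. Give every other variable its value in $s$. We call the resulting tuple $\ell=(\ell_1,\dots,\ell_n)$ the *line* of $Z$, and write $\ell[v]$ for $\ell\{Z/v\}$. Then $\ell[z]=s$, and $\ell[v]\in[s,t]$ for every tree $v$. Since $lg(s,t)$ generalizes both $s$ and $t$, we have:

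> **(A)** If $Z$ occurs at position $\alpha$ of $\ell_j$, then $\alpha\in\Pi$ and $s_j|_\alpha=z$.

If $root(s_i)\ne root(t_i)$, then coordinate $i$ of $lg(s,t)$ is a variable, and we call its line the *line at $i$*. To *move at $i$* is to select the root condition that $s$ satisfies at coordinate $i$. For this choice of $c$, every $t\in K_c$ gives a line at $i$, and its candidate is taken on that line.

> **(B)** Two distinct terms with no variable other than $Z$ become equal for at most one value $v$ of $Z$. Such a value is a ground subterm of one of them.

To see this, consider a topmost position where the terms differ. If they can be made equal, one has $Z$ there and the other has a term $p\ne Z$. The equation $v=p\{Z/v\}$ forces $p$ to be ground.

A *coincidence* of a tuple $x$ is a triple $(i,j,\alpha)$ such that $i\ne j$, $\alpha\in\Pi$ is a position of $x_j$, and $x_j|_\alpha=x_i$. Coordinate $i$ is *isolated* if no coincidence has first entry $i$.

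Let $\eta$ be the greatest height of a coordinate of $w$ or of the current tree. A tree is *fresh* if all its subtrees at positions in $\Pi$ have height greater than $\eta$. There is a fresh tree with any prescribed non-constant root $g$. Take the positions in $\Pi$ whose entries do not exceed the arity of $g$, label them $g$, and attach at each missing child a tree of height $\eta$ and size $O(\eta+1)$. The result has height at most $\eta+|\Pi|$ and size $O(|\Pi|(\eta+1))$. We use only fresh trees of this form.

> **(C)** If $\ell$ is a line and $v$ is fresh, then every coincidence of $\ell[v]$ is a coincidence of $\ell$, and hence of $s$.

Let $(i,j,\alpha)$ be a coincidence of $\ell[v]$. Ground subterms of the coordinates of $\ell$ have height at most $\eta$. If $\alpha$ is a position of $\ell_j$, then (B) gives $\ell_j|_\alpha=\ell_i$. Otherwise $\ell_i[v]=v|_\beta$ for a nonempty suffix $\beta$ of $\alpha$. As $\beta\in\Pi$, this tree has height greater than $\eta$, so $\ell_i$ contains $Z$. Then a proper subtree of $v$ contains $v$, which is impossible. This proves (C).

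In particular, if $s\in U$ and $v$ is fresh, then $\ell[v]$ satisfies no equality condition in $C$. Note also that $\ell[v]$ and $s$ can have different roots only at coordinates $h$ with $\ell_h=Z$.

**Stage 2: making the constant coordinates distinct.** A coordinate is *marked* if a root condition in $C$ mentions it. Let $I$ be the set of coordinates at which $s$ has a constant. Let $M$ consist of the marked members of $I$ and the least unmarked member of $I$, if there is one. We make moves as long as one of the following cases applies.

*Case 1: $s_i=s_j$ for distinct $i,j\in M$.* Select the equality condition on $i,j$. For $t\in K_c$ we have $t_i\ne t_j$, so one of them, say $t_i$, differs from the constant $s_i$. Let $\ell$ be the line at $i$. Then $\ell_i=Z$ and $\ell_j\ne Z$. We seek a symbol $g$ such that
$$\ell[\hat g]\in U,\qquad\text{and}\qquad \hat g\ne s_h\ \text{ for every }h\in M\text{ with }\ell_h\ne Z.$$

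Recall that $\ell[z]\in U$. By (B), each equality condition in $C$ excludes at most one symbol. A root condition at $h$ excludes one symbol if $\ell_h=Z$, and none otherwise. A marked $h\in M$ with $\ell_h\ne Z$ excludes one symbol, which we charge to a root condition at $h$. The unmarked member of $M$ excludes at most one more. So at most $r+1<q$ symbols are excluded, and $g$ exists.

The candidate is $\ell[\hat g]$. The coordinates $h$ with $\ell_h=Z$ belong to $I$. If $g$ is not a constant, then $I$ shrinks. If $g$ is a constant, then $I$ and $M$ are unchanged, no new pair in $M$ becomes equal, and the pair $i,j$ becomes unequal.

*Case 2: the values on $M$ are distinct, and $M$ has an unmarked member $i$.* Move at $i$, with candidates $\ell[v]$ for a fresh $v$. If $\ell_h=Z$, then $s_h=s_i$, so $h$ is an unmarked member of $I$. Thus no root condition in $C$ is affected, and $\ell[v]\in U$ by (C). The set $I$ shrinks.

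After $O(n^3)$ moves neither case applies. Then $M=I$, and the constant coordinates of $s$ are pairwise distinct.

**Stage 3: isolating all coordinates.** In this stage each candidate has the form $\ell[v]$ with $v$ fresh, and has the same root as $s$ in every coordinate. By (C), it lies in $U$ and has no new coincidence. Its constant coordinates are those of $s$. It remains to choose $\ell$ so that some coincidence of $s$ is not a coincidence of $\ell$.

*Case 1: $s$ has a coincidence $(i,j,\alpha)$ with $\alpha\ne\varepsilon$.* Then $s_j$ is not a constant. Move at $j$, taking $v$ with the root of $s_j$. Since $\ell_j=Z$ has no position $\alpha$, the coincidence disappears.

*Case 2: $s$ has coincidences, but only with $\alpha=\varepsilon$.* Let $s_i=s_j$ with $i\ne j$. By Stage 2, this tree is not a constant. Select the equality condition on $i,j$. For $t\in K_c$, coordinates $i$ and $j$ of $lg(s,t)$ are distinct terms with the same value in $s$. At a topmost position where they differ, one has a variable $Z$, and the other has a term $p\ne Z$ with the same value $z$ in $s$. Hence $Z$ does not occur in $p$, and the line of $Z$ satisfies $\ell_i\ne\ell_j$.

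If $z$ is not a constant, take $v$ with the root of $z$. If $z$ is a constant, then no $\ell_h$ equals $Z$. Otherwise $s_h=z$ would occur in $s_i=s_j$ at a nonempty position in $\Pi$, by (A), and Case 1 would apply. So any fresh $v$ preserves the roots.

After at most $n^2|\Pi|$ moves, every coordinate is isolated.

**Stage 4: reaching $w$.** If $i$ is isolated, then by (A) the variable of a line at $i$ occurs in no other coordinate. One move at $i$ can therefore *reset* $s_i$ to any tree for which the resulting tuple is in $U$.

A symbol $g$ is *forbidden* at $i$ if $C$ contains the condition $root(s_i)=g$. A coordinate is *forced* if all non-constant symbols are forbidden at it. Both $s$ and $w$ have constants at the forced coordinates.

First reset each unforced coordinate in turn to a fresh tree whose root is not forbidden there. By (C), the current tree stays in $U$ and has no coincidence.

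Next, *finish* the coordinates one at a time, forced ones first, by resetting $s_i$ to $w_i$. We maintain that no coordinate has a forbidden root and that every unfinished coordinate is isolated. This keeps $s$ in $U$, since two equal coordinates must both be finished and $w\in U$.

From now on we write only constants and coordinates of $w$. An unfinished unforced coordinate is higher than all of these, so it stays isolated.

While forced coordinates are being finished, the unforced ones have no constant at a position in $\Pi$. So a forced coordinate is isolated exactly when its constant differs from those of the other forced coordinates. The only difficulty arises when we are about to finish a forced coordinate $i$ and an unfinished forced coordinate $j\ne i$ holds $w_i$. There is at most one such $j$.

In that event, first reset $j$ to a symbol that is neither forbidden at $j$ nor held by any forced coordinate. If $r'$ root conditions mention $j$, there are at most $r-r'$ other forced coordinates. Counting the present value of $j$, at most $r+1<q$ symbols are excluded. A remaining symbol is a constant, because $j$ is forced. We can now finish $i$.

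After $O(n)$ moves all coordinates are finished, and $s=w$.

**Running time.** The number of moves is polynomial. Stage 1 makes fewer than $k$ moves, each of which multiplies the size of $s$ by at most a constant. By (A), each later move inserts at most $n|\Pi|$ copies of one tree, at positions in $\Pi$. That tree is basic, fresh, or a coordinate of $w$. Thus $\eta$ grows by at most $2|\Pi|$ per move, and all trees have polynomial size. $\square$

### 4.3 The algorithm, its correctness and its running time

Figure 1 shows the procedure $COS$ ("cover or separate"). The algorithm is the call $COS(\emptyset,k,T)$. The negative examples $F$ enter through the acceptance test.

```
Procedure: COS(E, m, S)
Input:  A set E of patterns and an integer m ≥ 0 with |E| + m ≤ k.
        A finite set S of positive trees.
Given:  The set F and a membership oracle for L*.
Output: Either a cover, that is, a set H of at most m accepted patterns
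        with S ⊆ L(E ∪ H), or a separated set of m+1 trees outside L(E).
begin
 1  S := S − L(E);
 2  if S = ∅ then return the cover ∅;
 3  if m = 0 then return the separated set {s}, for some s ∈ S;
 4  Q := lg(S);  if Q is accepted then return the cover {Q};
 5  for each c ∈ ρ(Q) do
 6     choose s0 ∈ S − L(c);  𝒫 := {s0};
 7     repeat
 8        choose P ∈ 𝒫 with s0 ∈ L(P);
 9        K := COS(E ∪ {P}, m−1, S);
10        if K is a cover then return the cover K ∪ {P};
11        choose e ∈ G(P) − L(E ∪ {c} ∪ (𝒫 − {P}));
12        if lg(e,t) is rejected for every t ∈ K then
              return the separated set K ∪ {e};
13        R := an accepted pattern lg(e,t) with t ∈ K;
14        H := COS(E ∪ {c}, m−1, G(𝒫 ∪ {R}));
15        if H is a separated set then K_c := H
16        else 𝒫 := the ⪯-maximal patterns among those members of H
                     that generalize some member of 𝒫 ∪ {R};
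17     until K_c is defined;
18  return the separated set that Lemma 7 makes from Q and the sets K_c;
end
```

**Fig. 1.** A procedure that covers the positive examples or finds a separated set

**Theorem 8.** *Every choice in $COS(E,m,S)$ is possible, and its output is as specified in Figure 1. Moreover, every member of the output is an instance of $lg(S)$.*

*Proof.* We use induction on $m$. Lines 1–4 are clear. After line 4, the pattern $Q$ is rejected, so we know a negative instance of it. It also has a positive instance, and hence has a variable. The tree $s_0$ in line 6 exists because $c\prec lg(S)$.

The repeat loop maintains the following invariant, which holds after line 6.

> The set $\mathcal P$ consists of at most $m$ pairwise incomparable accepted instances of $Q$. None of them is an instance of a member of $E\cup\{c\}$, and $s_0\in L(\mathcal P)$.

Both recursive calls respect the bound $|E|+m\le k$. A cover returned in line 10 is correct because $P$ is accepted. Otherwise, $K$ is a separated set of $m$ trees in $L(Q)-L(E\cup\{P\})$.

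The set $E\cup\{c\}\cup(\mathcal P-\{P\})$ has at most $|E|+m\le k$ members, and none of them generalizes $P$. By Lemma 6, the tree $e$ in line 11 exists. It is positive because $P$ is accepted. If line 12 returns, the rejections supply a separator for $e$ and each $t\in K$, so the output is correct.

Consider $R=lg(e,t)\preceq Q$ in line 13. It is not an instance of $P$, because $t\notin L(P)$. By the choice of $e$, it is not an instance of any other member of $E\cup\{c\}\cup\mathcal P$.

The trees passed in line 14 are positive instances of $Q$. If $H$ is a separated set, it consists of $m$ trees in $L(Q)-L(E\cup\{c\})$. If $H$ is a cover, then $|E\cup\{c\}\cup H|\le k$. Lemma 6 shows that every member of $\mathcal P\cup\{R\}$ is an instance of a pattern in this union, and that pattern must belong to $H$. Hence line 16 restores the invariant. We record for later use:

$(*)$ *Every member of the old $\mathcal P$ is an instance of a member of the new $\mathcal P$, and the two sets differ.*

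They differ because $R$ is an instance of a new member and of no old one.

If line 18 is reached, all assumptions of Lemma 7 hold, and its output lies in $L(Q)-L(E)$. Termination is part of the next theorem. $\square$

**Theorem 9.** *The call $COS(E,m,S)$ ends in time polynomial in the total length of $E$, $S$ and $F$.*

*Proof.* We use induction on $m$, and first bound the number of rounds of the repeat loop. The pattern $P$ always generalizes $s_0$. So there is an $N=O(size(s_0))$ that bounds the size of $s_0$ and of every tree $e$ chosen in this loop. By lines 13 and 16, the pattern $R$ and every member of $\mathcal P$ generalize one of these trees. Hence their lengths and sizes are at most $N$.

Associate with $\mathcal P$ the vector $(n_0,\dots,n_N)$, where $n_i$ counts its members of size $i$. Let $\mathcal P'$ be the next value of $\mathcal P$. By $(*)$, each $p\in\mathcal P-\mathcal P'$ is a proper instance of some $p'\in\mathcal P'$. We have $p'\notin\mathcal P$ by incomparability, and $size(p')<size(p)$. So the least size in the nonempty symmetric difference of $\mathcal P$ and $\mathcal P'$ occurs only in $\mathcal P'-\mathcal P$. The vector therefore increases lexicographically. It has at most $(N+2)^m$ possible values.

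There are polynomially many refinements $c$. Thus the procedure makes polynomially many recursive calls, each with parameter $m-1$ and input of polynomial length. By induction, their running times and output lengths are polynomial. The other steps take polynomial time, line 18 by Lemma 7. $\square$

**Theorem 10.** *Let $k<|\Sigma|$. There is an algorithm that, given a sample $\langle T,F\rangle$ of an arbitrary target $L_*$ and a membership oracle for $L_*$, runs in time polynomial in the total size of the sample and outputs one of the following:*

1. *a hypothesis in $\mathcal{TP}^k$ consistent with $\langle T,F\rangle$;*
2. *a separated set of $k+1$ trees with its separators, which is a refutation of $\mathcal{TP}^k$ by at most $\binom{k+2}{2}$ examples of $L_*$.*

*Proof.* Apply Theorems 8 and 9 to $COS(\emptyset,k,T)$. A cover is consistent with the sample, because accepted patterns cover no member of $F$. $\square$

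If the oracle is minimally consistent and the sample has a consistent hypothesis in $\mathcal{TP}^k$, then $\gamma(L_*)\le k$ and the second outcome is impossible. With such an oracle the algorithm therefore solves the consistency problem, as in [7].

With an arbitrary oracle, the second outcome is a statement about $L_*$, and the original sample may still have a consistent hypothesis. This is unavoidable wherever consistency is NP-hard, unless P = NP, since the oracle for $L_*=T$ can be simulated.

### 4.4 From samples to languages

**Theorem 11.** *Every set $L_*$ of trees with $\omega(L_*)<|\Sigma|$ satisfies $\gamma(L_*)=\omega(L_*)$.*

*Proof.* We may assume that $L_*\ne\emptyset$. Take $k=\omega(L_*)$. Enumerate all trees, and let $\langle T_n,F_n\rangle$ be the sample formed by the first $n$ of them. There is no separated set of $k+1$ trees, so Theorem 10 gives a consistent hypothesis in $\mathcal{TP}^k$ for each of these samples.

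Hence $T_n$ has a $k$-colouring in which the least generalization of each nonempty colour class covers no member of $F_n$. Such a colouring for $n+1$ restricts to one for $n$. By König's lemma, $L_*$ has a $k$-colouring in which $L(lg(S))\subseteq L_*$ for every nonempty finite monochromatic set $S$.

In each nonempty colour class, choose such an $S$ with $size(lg(S))$ least. By Proposition 1(2), adding another member of the class to $S$ does not change $lg(S)$. Thus $lg(S)$ covers the class. These at most $k$ patterns define exactly $L_*$, so $\gamma(L_*)\le\omega(L_*)$. The reverse inequality was noted in Section 3. $\square$

The strict inequality in the assumption cannot be relaxed in general. For $\Sigma=\{f,a,b\}$ with $f$ binary, Proposition 4 gives a target with $\omega(L_*)\le|\Sigma|<\gamma(L_*)$.

Theorems 3 and 11 together answer the question of the introduction.

**Corollary 12.** *Let $k<|\Sigma|$. A set of trees is a union of at most $k$ tree pattern languages if and only if each of its samples with at most $\binom{k+2}{2}$ trees is consistent with some hypothesis in $\mathcal{TP}^k$. If $\Sigma$ has a symbol of arity at least two, no smaller number has this property.*

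## 5 Concluding remarks

An experimenter who tries to explain data by two tree patterns needs no assumption about the source of the answers. Polynomially many experiments lead either to two patterns that fit the data or to at most six results showing that no two patterns describe the source. By Proposition 2, the given data alone need not contain a short proof of this kind.

The result also bears on the relation between consistency and refutable inference raised in [7]. Consider an enumeration of all trees, each labelled according to a target with $\gamma(L_*)>k$. By Theorem 11, a separated set of $k+1$ trees and its separators eventually appear, and for fixed $k$ their presence can be tested in polynomial time. So $\mathcal{TP}^k$ can be refuted from complete data without solving its consistency problem.

Three questions remain. The degree of our polynomial grows with $k$, whereas the learner of [2] is polynomial in $k$ as well, and we do not know whether a separated set can be found that fast. For $q\ge4$ and the alphabets of Proposition 4, the least value of $\omega$ at which $\omega=\gamma$ can fail lies between $q$ and $2q-3$, and we have not determined it. Finally, for $k\ge|\Sigma|$ we leave open whether refutations of some other shape have a number of examples bounded in terms of $k$ alone.
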